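\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{cor}{Corollary}[section]
\newtheorem{theorem}[cor]{Theorem}
\newtheorem{lemma}[cor]{Lemma}

\newcommand{\e}{{\rm e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ld}{\mathcal{L}}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}
\title{Sharp worst case rates of convergence\\ for the refractory neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
A refractory neuron fires with an intensity that is the product of an input $s(t)$ and a function $r$ of the time since its last spike. By results of Thorisson and of Aalto, Reimann and Saksman, a periodic input produces an asymptotically periodic output, which can be found by a geometrically convergent iteration. We determine the worst case speed of convergence and remove the assumption of periodicity. Throughout, $r$ is non-decreasing with limit $1$.

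For periodic inputs of mass $S$ per period, the iteration contracts by the factor $\tanh(S/4)$. This is best possible for every $S$.

For general inputs, suppose that refractoriness can block an input mass of at most $L$ after any spike. Then the initial state is forgotten exponentially fast in $\int s$, and the best rate valid for all such neurons is asymptotic to $2L^{-1}\e^{-L/2}$ as $L\to\infty$. If the bound $L$ is allowed to grow, an integral test decides whether all neurons obeying it forget their initial state.

For a pure dead time $\rho$ and inputs $0\le s\le A$, the best rate per unit time valid for all inputs is asymptotic to $2\rho^{-1}\sqrt{\e A\rho}\,\e^{-A\rho/2}$ as $A\rho\to\infty$. Both asymptotic rates are attained by periodic pulse trains.

\section{Introduction}

Aalto, Reimann and Saksman \cite{ARS} describe a neuron of the auditory periphery as a transformation of an input density into an output density. Such a description presupposes that the neuron forgets the state it had at the onset of the stimulus. Their main result on the refractory neuron, which they attribute to Thorisson \cite{Th} and partly reprove, gives this for periodic signals. The operator that takes the phase distribution of one spike to that of the next has a unique normalized fixed point, its iterates converge geometrically, and the firing rate is asymptotically periodic. The geometric factor is not specified there, and no rate is given for the firing rate.

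In this paper we ask how long the transient can last. We first find the best contraction factor of the phase operator in terms of the input mass per period (Theorem \ref{phase}). We then follow the neuron in real time, for inputs that need not be periodic, bounded, or bounded away from zero. The relevant parameter is the input mass $L$ that refractoriness can block after a spike, which we call the load. Theorem \ref{main} gives an explicit rate for every finite load and the best rate, including its constant, for large load. Exponential convergence of the firing rate follows, also for mixtures of tones with incommensurable frequencies. Theorem \ref{peak} solves the corresponding problem for a pure dead time under a bound on the peak intensity.

The slowest inputs have a simple description. A neuron driven by a pulse train can lock to every second pulse, and it remembers whether these are the even or the odd ones until it misses a pulse. The main work is to show that no other input preserves memory appreciably longer. We prove that every slowly decaying solution of the backward equation is close to a square wave, and then add up the amplitude lost at its edges.

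Our results are sharp over classes of neurons and inputs, and a particular neuron may forget much faster. They cover the absolute and the exponential refractory functions used as examples in \cite{ARS}. We do not treat unbounded refractory functions, which are also admitted there, or the integrate-and-fire model of that paper.

\section{Renewal processes with time dependent input}

Limit theorems for periodic and for time-inhomogeneous regeneration were obtained by coupling in \cite{Th,Thbook}. For the age-structured renewal equation with periodic coefficients, convergence follows from the entropy method of Michel, Mischler and Perthame \cite{MMP}. The closest quantitative work is that of Bansaye, Cloez and Gabriel \cite{BCG}. They derive explicit rates for inhomogeneous semigroups from conditions of Doeblin type and apply them to the periodic renewal equation. In our setting the direct Doeblin minorization gives a rate of order $\e^{-L}/L$, whereas the true worst case is of order $\e^{-L/2}/L$.

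The Markov chain of spike phases also appears in the work of Cormier, Tanr\'e and Veltz \cite{CTV}. For photon detectors with dead time, Rapp, Ma, Dawson and Goyal \cite{Rapp} compute its kernel, which is a wrapped exponential, and check the spectral gap numerically. Its spectrum is studied further in \cite{lidar}. We use the same form of the kernel.

Deger et al.\ \cite{Deger} describe neurons with dead time by a delay differential equation. They also represent a large class of renewal intervals as a random dead time followed by an exponential time. Lemma \ref{ready} below is a time dependent version of this representation, and our equation (\ref{dde}) is the adjoint of theirs. Convergence to a constant for equations of this kind is a classical subject, see \cite{AH} and, for consensus with delays, \cite{Moreau}. Long-lived square waves are familiar from nonlinear equations with a large delay \cite{GPM}. We know of no earlier determination of the worst case rates given here.

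\section{The refractory neuron}

\subsection{The state and the load}

The input $s\ge 0$ is a locally integrable function on $\R$ with $\int_0^\infty s=\infty$. We write
$$
\Lambda(x,t)=\int_x^t s(u)\,du .
$$
The refractory function $r$ vanishes on $(-\infty,0)$, is non-decreasing and right continuous, and tends to $1$. Any other finite positive limit can be absorbed into $s$. After a spike at $x$, the next spike has the density
$$
p(x,t)=s(t)r(t-x)\exp\Big(-\int_x^t s(u)r(u-x)\,du\Big).
$$
If $r$ is the indicator function of $[\rho,\infty)$, we speak of a neuron with \emph{dead time} $\rho$.

In general put $\rho=\inf\{a: r(a)=1\}\in[0,\infty]$. The \emph{state} $Z_t$ is the minimum of $\rho$ and the time since the last spike. The neuron is \emph{ready} when $Z_t=\rho$. The process $Z$ is Markov, and $\E_{x,a}$ denotes expectation given $Z_x=a$. We measure memory by the Dobrushin coefficient
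$$
\delta(x,t)=\sup\big|\E_{x,a}f(Z_t)-\E_{x,b}f(Z_t)\big|,
$$
where the supremum is over all states $a,b$ and all Borel functions $0\le f\le 1$. It satisfies
\begin{equation}\label{submult}
\delta(x,t)\le\delta(x,y)\,\delta(y,t),\qquad x\le y\le t .
\end{equation}
By the Markov property it also bounds the influence of $Z_x$ on the probability of any event of the spike train after time $t$.

The \emph{load at $x$} is
$$
\Ld(x)=\int_x^\infty s(t)\big(1-r(t-x)\big)\,dt ,
$$
and the \emph{load} of the neuron is $\sup_x\Ld(x)$. For a dead time, $\Ld(x)=\Lambda(x,x+\rho)$. The load is finite whenever $\int_0^\infty(1-r)<\infty$ and $s$ is bounded or periodic.

\subsection{Periodic signals}

Let $s$ be $1$-periodic. As in \cite{ARS}, define the phase operator on $L^1[0,1]$ by
$$
\tilde Tf(t)=\int_0^1\tilde p(x,t)f(x)\,dx,\qquad \tilde p(x,t)=\sum_{m\in\mathbb Z}p(x,t+m).
$$

\begin{theorem}\label{phase}
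Let $s$ be $1$-periodic and $S=\int_0^1s$. If $\int_0^1f=0$, then
$$
\|\tilde Tf\|_1\le\tanh(S/4)\,\|f\|_1 .
$$
Hence $\tilde T$ fixes a unique probability density $\tilde q$, and every probability density $q_0$ satisfies
$$
\|\tilde T^nq_0-\tilde q\|_1\le\tanh^n(S/4)\,\|q_0-\tilde q\|_1 .
$$
For every $S>0$ there are a dead time and an input of mass $S$ for which $-\tanh(S/4)$ is an eigenvalue of $\tilde T$.
\end{theorem}

The proof is in Appendix 1. The argument of \cite{ARS} rests on a minorant of $\tilde p(x,t)$ that is independent of $x$. Already for a constant input and a dead time, the largest such minorant has mass $S/(\e^S-1)$. The optimal uniform gap is $1-\tanh(S/4)=2/(\e^{S/2}+1)$.

\subsection{General signals}

For $L>0$ let $\gamma(L)$ be the largest number such that
\begin{equation}\label{defgamma}
\delta(x,t)\le 2\exp\big(-\gamma(L)\,\Lambda(x,t)\big),\qquad x\le t,
\end{equation}
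for all inputs and refractory functions with load at most $L$.

\begin{theorem}\label{main}
For every $L>0$,
\begin{equation}\label{explicit}
\frac{\e^{-L/2}}{64(L+1)}\ \le\ \gamma(L)\ \le\ -\frac2L\log\big(1-\e^{-L/2}\big).
\end{equation}
Moreover,
$$
\gamma(L)=\big(2+o(1)\big)\,\frac{\e^{-L/2}}{L}\qquad\text{as }L\to\infty .
$$
The upper bound comes from a periodic input and a dead time. It remains valid if the factor $2$ in {\rm(\ref{defgamma})} is replaced by any constant depending on the neuron and the input.
\end{theorem}

The lower bounds are proved in Appendix 2 and the upper bound in Appendix 3. For comparison, from any state at time $x$ the next spike has density at least $\e^{-L}p(x,t)$. This is the minorization behind the rate $\e^{-L}/L$ mentioned above.

\subsection{Instantaneous firing rate}

Let $q(x,t)$ be the firing rate at $t$ given a spike at $x$, that is, the sum of the densities of all later spikes. Decomposing according to the last spike before $t$ gives
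$$
q(x,t)=p(x,t)+\int_x^tq(x,y)p(y,t)\,dy=s(t)\,\E_{x,0}\,r(Z_t).
$$

\begin{cor}\label{rate}
Assume that the load is at most $L$ and that $\int_{-\infty}^0s=\infty$. Then $q(t)=\lim_{x\to-\infty}q(x,t)$ exists and
$$
|q(x,t)-q(t)|\le 2s(t)\exp\big(-\gamma(L)\Lambda(x,t)\big),\qquad x\le t.
$$
If $s$ is $1$-periodic, or almost periodic in the sense of Bohr, then so is $q$.
\end{cor}

\subsection{Growing stimuli}

If the load is unbounded, the neuron may keep its memory forever. The admissible growth can be described exactly.

\begin{cor}\label{test}
Let $\Psi:[0,\infty)\to[1,\infty)$ be non-decreasing. The following are equivalent.
\begin{enumerate}
\item[(i)] For every input and refractory function with $\Ld(x)\le\Psi(\Lambda(0,x))$ for all $x\ge0$, we have $\delta(0,t)\to0$ as $t\to\infty$.
\item[(ii)] $\displaystyle\int_0^\infty\frac{\e^{-\Psi(u)/2}}{\Psi(u)}\,du=\infty$.
\end{enumerate}
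\end{cor}

Thus the growth $2\log u$ forces loss of memory, while $2\log u+c\log\log u$ with $c>0$ does not. Both corollaries are proved in Appendix 3.

\section{The neuron with dead time: bounded inputs}

Let $\Gamma(A,\rho)$ be the largest number such that the neuron with dead time $\rho$ satisfies
\begin{equation}\label{defGamma}
\delta(x,t)\le2\,\e^{-\Gamma(A,\rho)(t-x)},\qquad x\le t,
\end{equation}
for every input with $0\le s\le A$. The load is now at most $A\rho$. A pause between two pulses, however, costs input mass that cannot be recovered by making the pulses higher. This changes the answer by a power of $A\rho$.

\begin{theorem}\label{peak}
As $A\rho\to\infty$,
$$
\Gamma(A,\rho)=\big(2+o(1)\big)\,\frac{\sqrt{\e A\rho}}{\rho}\;\e^{-A\rho/2}.
$$
The upper bound comes from the periodic input that alternates between the value $A$ for a time $(\rho-g)/2$ and the value $0$ for a time $g=A^{-1}\log(A\rho)$. It remains valid if the factor $2$ in {\rm(\ref{defGamma})} is replaced by any constant depending on $\rho$ and the input.
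\end{theorem}

Note that this input differs from the constant $A$ only during a vanishing fraction of the time. The proof is given in Appendices 2 and 3.

\section{Proofs for the theorems}

\section*{Appendix 1}

We measure time by input mass and represent each interspike interval as a random dead time followed by an exponential time. This proves Theorem \ref{phase} and leads to a scalar delay equation.

\subsection*{The random dead time}

Write $\Lambda(t)=\int_0^ts$. For $u$ in the range of $\Lambda$ put $\hat t(u)=\sup\{t:\Lambda(t)\le u\}$. This function is increasing and right continuous, and $\hat t(\Lambda(t))=t$ for almost every $t$ with respect to $s(t)\,dt$. A spike time $t$ is therefore almost surely determined by its \emph{position} $\Lambda(t)$. Below, $\Ex$ is an exponential variable of mean $1$, independent of everything else.

\begin{lemma}\label{ready}
Let $Z_x=a$ and $v=\Lambda(x)$. There is a finite random variable $R\ge v$ such that the position of the next spike has the law of $R+\Ex$, and
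\begin{equation}\label{tail}
\Prob(R>v+b)\le\Prob(R+\Ex>v+b)\le\e^{\Ld(x)-b},\qquad b\ge0 .
\end{equation}
The variable $R_v$ that belongs to a spike at position $v$, that is, to $x=\hat t(v)$ and $a=0$, is stochastically non-decreasing in $v$.
\end{lemma}

\begin{proof}
The position of the next spike has hazard $h(u)=r(a+\hat t(u)-x)$ for $u\ge v$, and survival function $H(u)=\exp(-\int_v^uh)$. The function $(1-h)H$ is right continuous and decreases to $0$. We may thus define $R\ge v$ by
$$
\Prob(R>u)=(1-h(u))H(u),\qquad u\ge v .
$$
Both $H(u)$ and $\Prob(R+\Ex>u)$ solve $y'=-y+\Prob(R>u)$ with $y(v)=1$, so they coincide. Since $\int_v^\infty(1-h)\le\Ld(x)$, we get (\ref{tail}). For $R_v$ we have $h(u)=r(\hat t(u)-\hat t(v))$. For fixed $u\ge v$, both $1-h(u)$ and $H(u)$ are then non-decreasing in $v$, and $\Prob(R_v>u)=1$ for $u<v$.
\end{proof}

\subsection*{The phase operator}

\begin{proof}[Proof of Theorem \ref{phase}]
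Since $\hat t(u+S)=\hat t(u)+1$, the phase of a spike is a function of its position modulo $S$. By Lemma \ref{ready}, the law of that position is a mixture of rotations of the density $\e^{-u}/(1-\e^{-S})$ on the circle $[0,S)$. This density exceeds its rotation by $b\in(0,S)$ exactly on $[0,b)$. The $L^1$ distance of the two is therefore
$$
2\,\frac{(1-\e^{-b})(1-\e^{-(S-b)})}{1-\e^{-S}}\le2\,\frac{(1-\e^{-S/2})^2}{1-\e^{-S}}=2\tanh(S/4).
$$
The bound passes to mixtures and to their images. Hence $\|\tilde p(x,\cdot)-\tilde p(y,\cdot)\|_1\le2\tanh(S/4)$ for all $x,y$. If $f\ne0$ has integral zero, then
$$
\tilde Tf=\frac2{\|f\|_1}\iint\big(\tilde p(x,\cdot)-\tilde p(y,\cdot)\big)f^+(x)f^-(y)\,dx\,dy ,
$$
and the contraction estimate follows. Banach's fixed point theorem gives the second statement.

For the last statement take the dead time $\frac15$. Within a period let $s=5S$ on $[0,\frac1{10}]$ and on $[\frac25,\frac12]$, and $s=0$ elsewhere. After a spike in either pulse the neuron becomes ready in the following pause. The next spike falls into the other pulse (modulo $1$) with probability $1/(1+\e^{-S/2})$. Given that it falls into pulse $i$, its phase has a density $g_i$ that does not depend on the past. Thus
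$$
\tilde T(g_1-g_2)=\frac{\e^{-S/2}-1}{\e^{-S/2}+1}\,(g_1-g_2)=-\tanh(S/4)\,(g_1-g_2).\qedhere
$$
\end{proof}

\subsection*{The backward equation}

Fix $L,U>0$. By a \emph{solution} we mean a Borel function $F:(-\infty,U]\to[0,1]$ that is absolutely continuous on $[0,U]$ and satisfies
\begin{equation}\label{back}
F'(\xi)=-F(\xi)+\E F(Y_\xi)\qquad\text{for a.e. }\xi\in(0,U).
\end{equation}
Here the $Y_\xi$, $0<\xi<U$, are random variables whose laws depend measurably on $\xi$, with
\begin{equation}\label{Ytail}
Y_\xi\le\xi,\qquad\Prob(Y_\xi<\xi-b)\le\e^{L-b}\quad(b\ge0).
\end{equation}
If $F$ is a solution, so is $1-F$, with the same $Y_\xi$. A solution is of \emph{type I} if $Y_\xi$ is stochastically non-decreasing in $\xi$. It is of \emph{type II} if $Y_\xi$ takes only the values $\xi$ and $\xi-L$, so that
\begin{equation}\label{dde}
F'(\xi)=\alpha(\xi)\big(F(\xi-L)-F(\xi)\big),\qquad0\le\alpha\le1 .
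\end{equation}
For $0\le b\le U$ we measure the amplitude that $F$ has lost by
$$
\eta_b(F)=\min_{[U-b,U]}F+\min_{[U-b,U]}(1-F).
$$

\begin{lemma}\label{reduction}
{\rm(a)} Let $x\le y\le t$ and $\Ld\le L$ on $[x,y]$. Let $U=\Lambda(x,y)$ and $L\le b\le U$. Then
$$
\delta(x,t)\le1-(1-\e^{L-b})\inf\eta_b(F)+\e^{L-\Lambda(y,t)},
$$
where the infimum is over solutions of type I.

{\rm(b)} For the dead time $L$, an input $s\le1$ and $U=t-x\ge2L$, we have $\delta(x,t)\le1-\inf\eta_{2L}(F)$, where the infimum is over solutions of type II.
\end{lemma}

\begin{proof}
Fix a Borel function $0\le f\le1$.

(a) Put $g(u)=\E_{\hat t(u),0}f(Z_t)$ if $\hat t(u)\le t$, and $g(u)=0$ otherwise. Let $V$ be the first spike position beyond $\Lambda(y)$. By the Markov property and (\ref{tail}),
\begin{equation}\label{nospike}
0\le\E_{x,a}f(Z_t)-\E_{x,a}g(V)\le\Prob(\text{no spike in }(y,t])\le\e^{L-\Lambda(y,t)}.
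\end{equation}
For $v>\Lambda(y)$ put $G(v)=g(v)$. For $\Lambda(x)\le v\le\Lambda(y)$ let $G(v)$ be the expectation of $g(V)$ given a spike at position $v$. Define
$$
\Phi(u)=\E G(u+\Ex)=\int_u^\infty\e^{u-v}G(v)\,dv .
$$
Then $\Phi'=\Phi-G$ a.e., and Lemma \ref{ready} gives $G(v)=\E\Phi(R_v)$ for $v<\Lambda(y)$. Hence $F(\xi)=\Phi(\Lambda(y)-\xi)$ is a solution of type I, with $Y_\xi=\Lambda(y)-R_{\Lambda(y)-\xi}$.

The same lemma shows that $\E_{x,a}g(V)=\E F(Y)$ for some $Y\le U$ with $\Prob(Y<U-b)\le\e^{L-b}$. If $Y$ and $Y'$ belong to two initial states, then
$$
\E F(Y)-\E F(Y')=1-\E(1-F)(Y)-\E F(Y')\le1-(1-\e^{L-b})\eta_b(F).
$$
Together with (\ref{nospike}) this proves (a).

(b) Put $\Phi(u)=\E_{u,L}f(Z_t)$ for $u\le t$, $\Phi(u)=f(t+L-u)$ for $t<u\le t+L$, and $\Phi(u)=0$ for larger $u$. A neuron with $Z_x=a$ does not fire before time $x+L-a$ and is ready then. So $\E_{x,a}f(Z_t)=\Phi(x+L-a)$. Conditioning on the first spike gives
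$$
\Phi(u)=\e^{-\Lambda(u,t)}f(L)+\int_u^ts(v)\e^{-\Lambda(u,v)}\Phi(v+L)\,dv,\qquad u\le t .
$$
Thus $F(\xi)=\Phi(t-\xi)$ solves (\ref{dde}) with $\alpha(\xi)=s(t-\xi)$. All the numbers $\E_{x,a}f(Z_t)$ are values of $F$ on $[U-L,U]$, and (b) follows.
\end{proof}

\section*{Appendix 2}

In this appendix we prove the lower bounds for $\gamma$ and $\Gamma$. A minimum principle already yields the exponent $L/2$. The constants require a closer look at the solutions that lose little amplitude.

\subsection*{A minimum principle}

\begin{lemma}\label{minimum}
Let $z$ be a solution with $z\ge c\ge0$ on $[a,b]\subset[0,U]$. Then
\begin{equation}\label{min1}
z(\xi)\ge c\exp\Big(-\int_b^\xi\Prob(Y_\zeta<a)\,d\zeta\Big),\qquad b\le\xi\le U.
\end{equation}
In particular, $\e^\xi z(\xi)$ is non-decreasing on $[0,U]$, and
\begin{equation}\label{min2}
z\ge c\exp\big(-\e^{L-(b-a)}\big)\quad\text{on }[a,U].
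\end{equation}
\end{lemma}

\begin{proof}
The function $m(\xi)=\min\{c,\min_{[b,\xi]}z\}$ is Lipschitz. At almost every $\xi$, either $m'=0$, or $m=z$ and $m'=z'$. In the second case (\ref{back}) gives $m'\ge-m+m\,\Prob(Y_\xi\ge a)$. So $m'\ge-\Prob(Y_\xi<a)\,m$ a.e., which proves (\ref{min1}). The choice $a=b$, $c=z(b)$ gives the monotonicity, and (\ref{Ytail}) gives (\ref{min2}).
\end{proof}

\subsection*{The explicit rate}

Let $U=2L+1$ and $c=1/(1+\e^{L/2})$, and let $F$ be a solution. We claim that $F$ or $1-F$ is at least $c$ on some interval $[a,a+L]$ with $0\le a\le L$.

If $1-F\ge c$ on $[L/2,3L/2]$, we are done. Otherwise $F(\xi)>1-c$ at some point $\xi$ of that interval. The monotonicity in Lemma \ref{minimum} gives $F\ge(1-c)\e^{-L/2}=c$ on $[\xi,\xi+L/2]$. Applied to $1-F$, it gives $1-F\le c\,\e^{L/2}=1-c$ on $[\xi-L/2,\xi]$. This proves the claim.

By (\ref{min2}), $\eta_{L+1}(F)\ge c/\e\ge\e^{-L/2}/(2\e)$. Apply Lemma \ref{reduction}(a) with $b=L+1$ and $\Lambda(y,t)=3L/2+3$. Since
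$$
\frac{1-\e^{-1}}{2\e}-\e^{-3}>\frac1{16},
$$
a time interval of mass $4(L+1)$ on which $\Ld\le L$ has Dobrushin coefficient at most $1-\e^{-L/2}/16$. By (\ref{submult}),
\begin{equation}\label{local}
\delta(x,t)\le\exp\Big(-\frac{\e^{-L/2}}{16}\Big\lfloor\frac{\Lambda(x,t)}{4(L+1)}\Big\rfloor\Big)\qquad\text{if }\Ld\le L\text{ on }[x,t].
\end{equation}
As $\e^{1/16}<2$, this gives the lower bound in (\ref{explicit}).

\subsection*{Slowly decaying solutions}

\begin{theorem}\label{block}
For every integer $N\ge4$ there is an $L_0(N)$ with the following property. If $L\ge L_0(N)$ and $U=(N+4)L$, then
\begin{align*}
\eta_{2L}(F)&\ge(2N-5)\,\e^{-L/2}&&\text{for $F$ of type I,}\\
\eta_{2L}(F)&\ge\big(2N-6-12\log(15N)\big)\sqrt{\e L}\,\e^{-L/2}&&\text{for $F$ of type II.}
\end{align*}
\end{theorem}

\begin{proof}
We fix $N$ and let $L\to\infty$. The symbols $O$ and $o$ may depend on $N$ but not on the solution. Write $\eta=\eta_{2L}(F)$. Since $2\sqrt\e<4$, we may assume for both types that
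\begin{equation}\label{small}
\eta\le4N\sqrt L\,\e^{-L/2}.
\end{equation}
Put
$$
\theta=L^2\e^{-L/2},\qquad\lambda=\log\frac{1-\theta}\theta=\frac L2-2\log L+o(1).
$$

\emph{Step 1: the square wave.}
Call a point of $[0,U]$ \emph{low} if $F\le\theta$ there, and \emph{high} if $1-F\le\theta$. By the monotonicity in Lemma \ref{minimum}, a low and a high point are at distance at least $\lambda$. These points therefore split into finitely many non-empty compact sets $B_1,B_2,\dots$, ordered from left to right and alternately low and high. Let $\sigma_k=\min B_k$ and $\tau_k=\max B_k$. Then $\sigma_{k+1}-\tau_k\ge\lambda$.

Every interval $[a,a+L]$ with $0\le a\le U-2L$ contains points of both kinds. Otherwise (\ref{min2}) would give $\eta\ge\theta/\e$, contrary to (\ref{small}). It follows that $\tau_1<L$. It also follows, on letting $a\downarrow\tau_{k-1}$, that if $\tau_{k-1}<U-2L$, then $B_{k+1}$ exists and
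\begin{equation}\label{spacing}
\sigma_{k+1}\le\tau_{k-1}+L,\qquad\lambda\le\Delta_k:=\tau_k-\tau_{k-1}\le L-\lambda .
\end{equation}
By induction, $\tau_k\le L+(k-1)(L-\lambda)<U-2L$ for $k\le2N+2$. So (\ref{spacing}) holds for $2\le k\le2N+3$.

Let $z_k$ be that one of $F$ and $1-F$ which is at most $\theta$ on $B_k$, and put $d_k=\min_{B_k}z_k$. For $3\le k\le2N+1$ we have $z_k\ge d_k$ on $[\tau_{k-2},\sigma_{k+2}]$, an interval of length at least $4\lambda$. By (\ref{min2}),
\begin{equation}\label{floor}
z_k\ge d_k(1-\e^{L-4\lambda})\quad\text{on }[\tau_{k-2},U].
\end{equation}
In particular,
\begin{equation}\label{dsum}
d_k+d_{k+1}\le(1+o(1))\,\eta,\qquad3\le k\le2N .
\end{equation}

\emph{Step 2: the duration of an edge.}
Let $4\le k\le2N$ and $z=z_{k+1}=z_{k-1}$. Let $\xi_k$ be the first point of $B_{k+1}$ at which $z=d_{k+1}$. We claim that
\begin{equation}\label{duration}
\xi_k-\tau_k\le\ell_k+L^{-1/2},\qquad\text{where }\ \ell_k:=\min\{\Delta_{k+1},\,L-\Delta_k\}.
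\end{equation}
Since $\xi_k\le\tau_{k+1}$, it suffices to exclude $\xi_k>\tau_{k-1}+L+L^{-1/2}$. Suppose that this inequality holds. We show that $z'(\xi)\ge0$ for a.e.\ $\xi$ in a left neighbourhood of $\xi_k$, which contradicts the choice of $\xi_k$. By (\ref{small}) and (\ref{dsum}) we have $z(\xi)\le5N\sqrt L\,\e^{-L/2}$ near $\xi_k$. On the other hand $z\ge\theta$ on $[\tau_{k-1},\sigma_{k+1}]$.

For type II, the point $\xi-L$ lies in this last interval, and (\ref{dde}) gives $z'(\xi)\ge0$.

For type I, put $\pi=\Prob(Y_{\tau_{k+1}}\ge\sigma_{k+1})$. Apply (\ref{min1}) to $1-z$ with $a=b=\sigma_{k+1}$, and evaluate at $\sigma_{k+2}$. By stochastic monotonicity the integrand is at most $1-\pi$ on $[\tau_{k+1},\sigma_{k+2}]$. Also $\sigma_{k+2}-\sigma_{k+1}\le L-\lambda$. Hence
$$
\theta\ge(1-\theta)\exp\big(-(L-\lambda)+\pi\lambda\big),
$$
that is, $\pi\le(L-2\lambda)/\lambda=O(L^{-1}\log L)$. For our points $\xi\le\tau_{k+1}$, monotonicity and (\ref{Ytail}) now give
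$$
\Prob(\tau_{k-1}\le Y_\xi<\sigma_{k+1})\ge1-\exp(-L^{-1/2})-\pi\ge\tfrac12L^{-1/2}.
$$
So $\E z(Y_\xi)\ge\frac12L^{3/2}\e^{-L/2}>z(\xi)$, and $z'(\xi)>0$. This proves (\ref{duration}).

\emph{Step 3: the loss at an edge.}
For $0\le v\le U-\tau_k$ define
$$
w_k(v)=\e^vz_{k+1}(\tau_k+v).
$$
This function is non-decreasing, and $w_k(0)\ge1-\theta$. Put $v_0=L/2-\sqrt L$ and $W_k=w_k(v_0)$.

Let $k$ and $z$ be as in Step 2, and let $\xi\ge\tau_k$. Then $\xi-\tau_{k-3}\ge3\lambda$. From (\ref{floor}) for the index $k-1$, (\ref{Ytail}) and $d_{k-1}\le\theta$ we obtain
$$
\E z(Y_\xi)\ge d_{k-1}(1-\e^{L-4\lambda})(1-\e^{L-3\lambda})\ge d_{k-1}-\e^{-3L/4}=:d .
$$
Thus $\e^\xi(z(\xi)-d)$ is non-decreasing on $[\tau_k,U]$. Since $v_0<\lambda\le\xi_k-\tau_k$,
$$
d_{k+1}-d\ge\e^{-(\xi_k-\tau_k)}\big(W_k-\e^{v_0}d\big).
$$
Here $\e^{v_0}d\le\e^{v_0}\theta=o(1)$, and $\e^{-3L/4}=o(\e^{-\ell_k})$ by (\ref{spacing}). With (\ref{duration}) we get
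$$
d_{k+1}-d_{k-1}\ge(1-o(1))\,W_k\e^{-\ell_k}.
$$
We sum over $k$ and use (\ref{dsum}):
\begin{equation}\label{total}
\sum_{k=4}^{2N}W_k\e^{-\ell_k}\le(1+o(1))\,\eta .
\end{equation}

Put $\epsilon_k=\tau_k-\tau_{k-2}-L=\Delta_k+\Delta_{k-1}-L$, which is $O(\log L)$ by (\ref{spacing}). The definition of $\ell_k$ gives $\ell_k+\ell_{k+1}\le\Delta_{k+1}+(L-\Delta_{k+1})$, and also $\ell_k+\ell_{k+1}\le(L-\Delta_k)+(L-\Delta_{k+1})$. Together,
\begin{equation}\label{pair}
\ell_k+\ell_{k+1}+\epsilon_{k+1}^+\le L .
\end{equation}
In particular $\e^{-\ell_k}+\e^{-\ell_{k+1}}\ge2\e^{-L/2}$. The sum in (\ref{total}) contains $N-2$ disjoint pairs of consecutive terms, and $W_k\ge1-\theta$. This proves the statement for type I.

\emph{Step 4: the spacing for type II.}
From now on $F$ solves (\ref{dde}). For $4\le k\le2N$ and a.e.\ $v\in[\epsilon_k^-,v_0]$ we have, with $\alpha=\alpha(\tau_k+v)$,
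\begin{equation}\label{wprime}
\begin{split}
w_k'(v)&=(1-\alpha)\,w_k(v)+\alpha\,\e^{-\epsilon_k}w_{k-2}(v+\epsilon_k)\\
&\ge\min\big\{1-\theta,\ \e^{-\epsilon_k}w_{k-2}(v+\epsilon_k)\big\}.
\end{split}
\end{equation}
The right hand side is at least $(1-\theta)\e^{-\epsilon_k^+}$. Hence $W_k\ge\frac13L\,\e^{-\epsilon_k^+}$. By (\ref{small}) and (\ref{total}),
\begin{equation}\label{each}
W_k\e^{-\ell_k}\le5N\sqrt L\,\e^{-L/2}.
\end{equation}
With $M=\log(15N)$ these two estimates give
$$
\ell_k+\epsilon_k^+\ge\tfrac12L+\tfrac12\log L-M .
$$
Add this inequality for $k$ and $k+1$ and use (\ref{pair}). The result is
\begin{equation}\label{eps}
\epsilon_k\ge\log L-2M>0,\qquad k\in J:=\{4,\dots,2N-1\}.
\end{equation}
Write $\Delta_k=\frac12L+\frac12\log L+\beta_k$. Then
\begin{equation}\label{beta}
\e^{-\ell_k}\ge\e^{\Delta_k-L}=\sqrt L\,\e^{-L/2}\e^{\beta_k},\qquad\epsilon_k=\log L+\beta_k+\beta_{k-1}.
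\end{equation}
Since $W_k\ge\frac13$, (\ref{each}) gives $\beta_k\le M$ for $k\in J$. By (\ref{eps}), $\beta_k+\beta_{k-1}\ge-2M$. Every index in $J$ has a neighbour in $J$, so $|\beta_k|\le3M$ for all $k\in J$.

\emph{Step 5: the constant for type II.}
Define polynomials $P_k$, $k\in J$, by
$$
P_4=P_5=1,\qquad P_k(v)=1+\e^{-\epsilon_k}\int_0^vP_{k-2}(u)\,du\quad(k\ge6).
$$
By (\ref{eps}), $\e^{-\epsilon_k}=O(1/L)$. On $[0,v_0]$ we thus have $P_k=O(1)$, and hence $\e^{-\epsilon_k}P_{k-2}\le1$. Also $w_{k-2}(v+\epsilon_k)\ge w_{k-2}(v)$, because $\epsilon_k>0$. Induction on $k$ in (\ref{wprime}) now shows that $w_k\ge(1-\theta)P_k$ on $[0,v_0]$. By (\ref{beta}),
$$
P_k(v_0)=\sum_{0\le2j\le k-4}\frac{(v_0/L)^j}{j!}\exp\Big(-\sum_{i=0}^{2j-1}\beta_{k-i}\Big).
$$
Put $c_j=2^{-j}/j!$. Since $v_0/L\to\frac12$, (\ref{total}) and (\ref{beta}) give
$$
\eta\ge(1-o(1))\sqrt L\,\e^{-L/2}\sum_{j\ge0}c_j\sum_{k=4+2j}^{2N-1}\exp\Big(\beta_k-\sum_{i=0}^{2j-1}\beta_{k-i}\Big).
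$$
Apply $\e^y\ge1+y$ in the sum over $k$. This produces one sum of ones and $2j+1$ sums of the $\beta$'s. Each of them runs over $J$ with at most $2j$ indices omitted, also when the sum over $k$ is empty. The sum over $k$ is therefore at least
$$
2N-4-2j+(1-2j)\sum_{k\in J}\beta_k-3M\cdot2j(2j+1).
$$
Finally,
$$
\sum_jc_j=\sum_j2j\,c_j=\sqrt\e,\qquad\sum_j2j(2j+1)c_j=4\sqrt\e .
$$
The terms containing $\sum\beta_k$ cancel, and the double sum is at least $\sqrt\e\,(2N-5-12M)$. This proves the statement for type II.
\end{proof}

\subsection*{The asymptotic lower bounds}

Fix $N\ge 4$ and let $L$ be large. Apply Theorem \ref{block} and Lemma \ref{reduction}(a) with $b=\Lambda(y,t)=2L$. If the load is at most $L$, every time interval of mass $(N+6)L$ has Dobrushin coefficient at most $1-\kappa$, where $\kappa=(2N-6)\e^{-L/2}$. By (\ref{submult}),
$$
\delta(x,t)\le\e^\kappa\exp\Big(-\frac{\kappa\,\Lambda(x,t)}{(N+6)L}\Big),
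$$
and $\e^\kappa\le2$ for large $L$. Hence
$$
\liminf_{L\to\infty}L\e^{L/2}\gamma(L)\ge\frac{2N-6}{N+6}.
$$
For Theorem \ref{peak}, a change of the time unit gives $\rho\,\Gamma(A,\rho)=L\,\Gamma(1,L)$ with $L=A\rho$. For large $N$, the same iteration with Lemma \ref{reduction}(b) and intervals of length $(N+4)L$ gives
$$
\liminf_{L\to\infty}\frac{L\,\Gamma(1,L)}{\sqrt{\e L}\,\e^{-L/2}}\ge\frac{2N-6-12\log(15N)}{N+4}.
$$
Both right hand sides tend to $2$ as $N\to\infty$.

\section*{Appendix 3}

It remains to analyze the extremal inputs and to derive the corollaries.

\subsection*{Pulse trains of given load}

Take the dead time $\frac32$. Let $s=4m_j$ on $[j,j+\frac14]$ for $j\in\mathbb Z$, and $s=0$ elsewhere. Then
\begin{equation}\label{pulseload}
\Ld(x)\le m_j+m_{j+1}\qquad\text{for }j-\tfrac34<x\le j+\tfrac14 .
\end{equation}
A neuron that fires in pulse $j$ is dead throughout pulse $j+1$ and ready at time $j+2$. Start at time $0$ either in state $\frac32$ or in state $1$, and let $a_j$ be the probability of being ready at time $j$. Then $a_0=1$ or $a_0=0$, respectively, and in both cases
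$$
a_{j+1}=1-(1-\e^{-m_j})\,a_j .
$$
Taking the difference of the two sequences gives
\begin{equation}\label{product}
\delta(0,n)\ge\prod_{j=0}^{n-1}(1-\e^{-m_j}).
\end{equation}
For $m_j\equiv L/2$ the load is at most $L$ and $\Lambda(0,n)=nL/2$. Letting $n\to\infty$ gives the upper bound in (\ref{explicit}), whatever constant stands in front of the exponential. Theorem \ref{main} is proved. \qed

\subsection*{Pulse trains of given height}

Let $A=1$ and $\rho=L$, with $L$ large. Put
$$
\epsilon=\log L,\qquad D=\frac{L+\epsilon}2,\qquad\omega=\frac{L-\epsilon}2 .
$$
Let $s=1$ on the pulses $[nD,nD+\omega]$ and $s=0$ elsewhere. Note that $L=D+\omega=2D-\epsilon$. A neuron that fires at $nD+v$, with $0<v\le\omega$, is thus dead throughout pulse $n+1$ and becomes ready at $(n+2)D+v-\epsilon$.

Let the neuron be ready at time $0$, and let $\nu$ be the least $n\ge1$ such that it is ready at time $nD$. Take independent copies $\Ex_i$ of $\Ex$ and put
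$$
X_k=\sum_{i=1}^k(\Ex_i-\epsilon),\qquad K=\min\{k\ge1:X_k\notin(0,\omega-\epsilon]\}.
$$
For $k\le K$ the neuron is ready from the offset $X_{k-1}$ in pulse $2k-2$. It fires at the offset $X_k+\epsilon$, unless this exceeds $\omega$. Hence $\nu=2K$ if $X_K\le0$, and $\nu=2K-1$ if $X_K>\omega-\epsilon$.

We estimate the second event with the exponential martingale of ruin and queueing theory, see \cite{Asm}. Fix $c>1$ and put $\vartheta=1-c/L$. Then
$$
\mu:=\E\,\e^{\vartheta(\Ex-\epsilon)}=L^{c/L}/c
$$
is at least $1/c$ and tends to $1/c<1$. Markov's inequality gives $\Prob(K>k)\le\Prob(X_k>0)\le\mu^k$. The sequence $\mu^{-k}\e^{\vartheta X_k}$ is a positive martingale, so $\E[\mu^{-K}\e^{\vartheta X_K}]\le1$. Given $K$ and given that $\nu$ is odd, the overshoot $X_K-(\omega-\epsilon)$ is exponential with mean $1$. The conditional mean of $\e^{\vartheta X_K}$ is then $\mu\e^{\vartheta\omega}$. Therefore
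\begin{equation}\label{slip}
\E[\mu^{-K};\ \nu\text{ odd}]\le\mu^{-1}\e^{-\vartheta\omega}\le c\,\e^{c/2}\sqrt L\,\e^{-L/2}=:\pi_0 .
\end{equation}

Put $\kappa=2\pi_0/(2-\pi_0)$. For large $L$ we have $\e^{2\kappa}<1/\mu$, so the power series $\phi(\zeta)=\E\zeta^\nu$ converges absolutely for $|\zeta|\le\e^\kappa$. Since $\nu$ is odd with positive probability, $\phi(-1)<1$. By (\ref{slip}) we have $\E\nu\ge2-\pi_0$ and
$$
\phi(-\e^\kappa)=\E\,\e^{\kappa\nu}-2\,\E[\e^{\kappa\nu};\ \nu\text{ odd}]\ge1+\kappa(2-\pi_0)-2\pi_0=1 .
$$
Hence $\phi(\zeta_0)=1$ for some $\zeta_0\in[-\e^\kappa,-1)$.

Let $a_n$ be the probability of being ready at time $nD$. This is the renewal sequence of $\nu$, so that, as power series,
$$
\big(1-\phi(\zeta)\big)\Big(1+\sum_{n\ge1}(a_n-a_{n-1})\zeta^n\Big)=1-\zeta .
$$
The second factor therefore cannot converge absolutely at $\zeta_0$. By periodicity, $a_{n-1}$ is the probability of being ready at $nD$ when starting ready at $D$. Thus $|a_n-a_{n-1}|\le\delta(D,nD)$. Any estimate $\delta(x,t)\le C\e^{-\Gamma(t-x)}$ for this input consequently forces $\Gamma D\le\kappa$, that is,
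$$
L\,\Gamma\le(2+o(1))\,c\,\e^{c/2}\sqrt L\,\e^{-L/2}.
$$
Since $c>1$ was arbitrary, Theorem \ref{peak} is proved. \qed

\subsection*{The firing rate}

\begin{proof}[Proof of Corollary \ref{rate}]
For $x'\le x\le t$, the Markov property at time $x$ gives
$$
|\E_{x',0}\,r(Z_t)-\E_{x,0}\,r(Z_t)|\le\delta(x,t).
$$
By Theorem \ref{main} the limit $\bar r(t)=\lim_{x\to-\infty}\E_{x,0}\,r(Z_t)$ exists, and $q=s\bar r$ satisfies the stated estimate. Translating the input translates $\bar r$. This settles the periodic case.

Let $s$ be almost periodic. Since $s\ge0$ and $s\not\equiv0$, its mean is positive, and $\Lambda_*(b):=\inf_y\Lambda(y,y+b)\to\infty$ as $b\to\infty$. Start two neurons with the inputs $s$ and $s(\cdot+\tau)$ in state $0$ at time $t-b$, and construct both by thinning the same planar Poisson process. They agree up to time $t$, except with probability at most $b\,\|s-s(\cdot+\tau)\|_\infty$. Hence
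$$
\|\bar r-\bar r(\cdot+\tau)\|_\infty\le4\e^{-\gamma(L)\Lambda_*(b)}+b\,\|s-s(\cdot+\tau)\|_\infty .
$$
For every $\varepsilon>0$ there is thus an $\varepsilon'>0$ such that each $\varepsilon'$-almost period of $s$ is an $\varepsilon$-almost period of $\bar r$. This includes all sufficiently small $\tau$. So $\bar r$ is continuous and almost periodic, and so is $q$.
\end{proof}

\subsection*{The integral test}

\begin{proof}[Proof of Corollary \ref{test}]
Assume (ii). Put $\Psi_n=\Psi(2^n)$ and $b_n=2^{n-3}/(\Psi_n+1)$. Apply (\ref{local}) to consecutive time intervals on which $\Lambda(0,\cdot)$ grows from $2^{n-1}$ to $2^n$. This gives
$$
\lim_{t\to\infty}\delta(0,t)\le\exp\Big(-\frac1{16}\sum_{n\ge1}\lfloor b_n\rfloor\e^{-\Psi_n/2}\Big).
$$
The integrand in (ii) is non-increasing, so $\sum b_n\e^{-\Psi_n/2}=\infty$. The terms with $b_n<1$ have $\Psi_n>2^{n-3}-1$, and their sum is finite. For the other terms $\lfloor b_n\rfloor\ge b_n/2$. Hence (i) holds.

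Now let the integral be finite. In the pulse train with dead time $\frac32$ choose $m_j=\Psi(0)/2$ for $j\le0$, and
$$
m_{j+1}=\tfrac12\Psi(u_j),\qquad u_j=m_0+\dots+m_{j-1},\qquad j\ge0 .
$$
The $m_j$ are non-decreasing and at least $\frac12$. For $x\ge0$ in the range of (\ref{pulseload}) we have $\Lambda(0,x)\ge u_j$, and so $\Ld(x)\le2m_{j+1}\le\Psi(\Lambda(0,x))$.

For $j\ge1$, the integral in (ii) over $[u_{j-1},u_j]$ is at least
$$
\frac{m_{j-1}}{2m_{j+1}}\,\e^{-m_{j+1}} .
$$
The sum of $\e^{-m_{j+1}}$ over the indices with $m_{j+1}\le2m_{j-1}$ is therefore finite. Along the remaining indices of either parity, $m_{j+1}$ at least doubles from one to the next, so their sum is finite as well. By (\ref{product}), $\delta(0,n)$ stays bounded away from zero, and (i) fails.
\end{proof}

\begin{thebibliography}{XX}

\bibitem{ARS} D. Aalto, H. M. Reimann, and E. Saksman, Neuronal calculus for the auditory pathway. arXiv:1502.00399 (2015).

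\bibitem{Asm} S. Asmussen, Applied Probability and Queues. Second edition, Springer, 2003.

\bibitem{AH} F. V. Atkinson and J. R. Haddock, Criteria for asymptotic constancy of solutions of functional differential equations. J. Math. Anal. Appl. 91 (1983), 410--423.

\bibitem{BCG} V. Bansaye, B. Cloez, and P. Gabriel, Ergodic behavior of non-conservative semigroups via generalized Doeblin's conditions. Acta Appl. Math. 166 (2020). arXiv:1710.05584.

\bibitem{CTV} Q. Cormier, E. Tanr\'e, and R. Veltz, Hopf bifurcation in a mean-field model of spiking neurons. Electron. J. Probab. 26 (2021). arXiv:2008.11116.

\bibitem{Deger} M. Deger, M. Helias, S. Cardanobile, F. M. Atay, and S. Rotter, Nonequilibrium dynamics of stochastic point processes with refractoriness. Phys. Rev. E 82 (2010). arXiv:1002.3798.

\bibitem{GPM} C. Grotta-Ragazzo, K. Pakdaman, and C. P. Malta, Metastability for delayed differential equations. Phys. Rev. E 60 (1999).

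\bibitem{MMP} P. Michel, S. Mischler, and B. Perthame, General relative entropy inequality: an illustration on growth models. J. Math. Pures Appl. 84 (2005), 1235--1260.

\bibitem{Moreau} L. Moreau, Stability of continuous-time distributed consensus algorithms. arXiv:math/0409010 (2004).

\bibitem{Rapp} J. Rapp, Y. Ma, R. M. A. Dawson, and V. K. Goyal, Dead time compensation for high-flux ranging. IEEE Trans. Signal Process. 67 (2019). arXiv:1810.11145.

\bibitem{lidar} Real-time Markov modeling for single-photon LiDAR: $1000\times$ acceleration and convergence analysis. arXiv:2509.20500 (2025).

\bibitem{Th} H. Thorisson, Periodic regeneration. Stochastic Process. Appl. 20 (1985), 85--104.

\bibitem{Thbook} H. Thorisson, Coupling, Stationarity, and Regeneration. Springer, 2000.

\end{thebibliography}
\end{document}
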